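# SHARP PRIOR-TAIL THRESHOLDS FOR GAMMA THOMPSON SAMPLING WITH LOCAL SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal arm whose first rewards are low and almost tied must wait for a draw far in its posterior tail. With independent draws, Gamma Thompson sampling (TS) still attains the Burnetas–Katehakis constant under every information-tempered prior, whose shape tail is $k^{-1-\eta}$ with $\eta>0$. We determine how much of this guarantee survives when the draws come from a *local sampler*. Such a sampler is restarted after each pull and has exact posterior marginals, but it moves the log-mean by steps no larger in order than the posterior's Fisher scale. With one step per round, some local sampler attains the constant exactly when $\eta>1/2$, and some reversible local sampler does so exactly when $\eta>1$. With $\lceil t^\lambda\rceil$ steps in round $t$, the conditions become $\lambda>1-2\eta$ and $\lambda>2-2\eta$. Strictly below these thresholds, the best regret has order $T^{1-(1+\lambda)/(2-2\eta)}$ and $T^{1-(1+\lambda)/(3-2\eta)}$, respectively, on every fixed finite-arm instance with a unique optimal mean. A zig-zag sampler with pauses and random-walk Metropolis attain the two rates.

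## 1 INTRODUCTION

Thompson sampling (Thompson, 1933) revisits a discarded arm by drawing from its posterior until one draw beats the competition. The Gamma model with unknown mean $\mu$ and shape $k$ has no standard conjugate sampler, so it is natural to read these draws from a Markov chain. After nearly tied rewards, the posterior is a narrow peak with a polynomial tail, and a chain tuned to the peak reaches the tail slowly. We ask which priors remain optimal in that case.

Honda & Takemura (2014) showed that the prior decides the optimality of TS for Gaussian rewards with unknown variance. Anonymous (2027), called the ITM paper below, treats Gamma rewards under priors $w(k)/\mu$ with tail $w(k)\asymp k^{-\tau}$. It proves lockout lower bounds for $\tau\le1$. It also proves that its information-tempered matching (ITM) priors, which have $\tau=1+\eta>1$, attain the information constant. Both papers assume independent draws.

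For approximate TS, Phan et al. (2019) obtain linear regret from a small constant inference error. Mazumdar et al. (2020) obtain logarithmic regret with a constant number of Langevin steps per round, under strong log-concavity and smoothness. These analyses concern the error in the law of a draw, which is zero in our setting. Gore & Kalyanakrishnan (2026) show that per-arm indices must be refreshed between pulls to achieve logarithmic regret.

The slowness of local chains on polynomial tails is known for fixed targets (Jarner & Roberts, 2007; Andrieu et al., 2022). So is the square-root gain available from nonreversible motion (Chen et al., 1999; Liu et al., 2026). In a bandit the target is random and the other arms decide which draws matter. The recovery times must also be summed over all sample sizes.

For a posterior $\Pi$ based on $n$ rewards, the relevant step length for $\log\mu$ is
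$$\sigma=\{n\,\Pi[1+k]\}^{-1/2}.\tag{1}$$
Here $n\Pi[k]$ is the posterior mean of the squared score for $\log\mu$. This is the quantity that sets the step in standard tuning theory (Roberts et al., 1997; Titsias, 2023). Put $\zeta=1$ for reversible local samplers and $\zeta=1/2$ for arbitrary local samplers, and define
$$\lambda_\zeta=2(\zeta-\eta).\tag{2}$$

**Contributions.** All results concern priors comparable to ITM, fixed instances with a unique optimal mean, and samplers restarted from the posterior after each pull.

1. *Lockout with exact marginals.* With $\lceil t^\lambda\rceil$ steps per round and $\lambda<\lambda_\zeta$, every sampler in the class has regret $\Omega(T^{1-(1+\lambda)/(1+\lambda_\zeta)})$ on every instance. At $\lambda=\lambda_\zeta$, none is asymptotically optimal.
2. *Matching samplers.* Random-walk Metropolis ($\zeta=1$) and a zig-zag sampler with pauses ($\zeta=1/2$) attain this order. They attain the information constant whenever $\lambda>\lambda_\zeta$.
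3. *Acceptance-rate tuning.* For $\eta<1$, Gaussian random-walk Metropolis in logarithmic coordinates, with one step per round, has polynomial regret under every tuning that keeps its acceptance rate bounded below.

Table 1: Best regret with one step per round. "Optimal" means that the information constant is attained.

| Draws | Threshold | $\eta=1/4$ | $\eta=1/2$ | $\eta=3/4$ |
|---|---|---|---|---|
| Independent (ITM paper) | $\tau>1$ | optimal | optimal | optimal |
| Local | $\tau>3/2$ | $\Theta(T^{1/3})$ | not optimal | optimal |
| Reversible and local | $\tau>2$ | $\Theta(T^{3/5})$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/3})$ |

The ITM paper's main experimental value is $\eta=1/2$. There, a reversible local chain brings back the $\sqrt T$ lockout that the paper finds under Jeffreys' prior.

## 2 MODEL AND LOCAL SAMPLERS

Let $P_{\mu,k}$ be the Gamma law with mean $\mu$ and shape $k$. There are $2\le K<\infty$ arms with parameters $\theta_a=(\mu_a,k_a)$. The unique optimal arm $a^\star$ has parameter $(\mu^\star,k^\star)$. With gaps $\Delta_a=\mu^\star-\mu_a$ and pull counts $N_a(T)$, put
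$$R_T=\sum_a\Delta_a\mathbb EN_a(T),\qquad K_{\inf}(\theta,b)=\inf_{\mu'\ge b,\,q>0}\mathrm{KL}(P_\theta,P_{\mu',q}),\qquad C^\star=\sum_{a\ne a^\star}\frac{\Delta_a}{K_{\inf}(\theta_a,\mu^\star)}.$$

A policy is *uniformly efficient* if $R_T=o(T^\alpha)$ for all $\alpha>0$ on all instances. For such a policy, the change-of-measure bound of Lai & Robbins (1985) and Burnetas & Katehakis (1996) gives
$$\mathbb P\{N_a(T)\ge(1-\epsilon)\log T/K_{\inf}(\theta_a,\mu^\star)\}\to1\qquad(a\neq a^\star,\ \epsilon>0).\tag{3}$$
A policy is *asymptotically optimal* if $R_T/\log T\to C^\star$ on all instances.

**Assumption 1 (Tempered prior).** Each arm has prior $w(k)/\mu$, where, for a fixed $\eta>0$,
$$c\,k^{-1}(1+k)^{-\eta}\le w(k)\le C\,k^{-1}(1+k)^{-\eta},\qquad k>0.\tag{4}$$

This assumption is in force throughout. ITM satisfies it, by equation (70) of the ITM paper. Positive constants $c,C$ may change between lines. They may depend on the prior, the instance and other fixed parameters, but never on $T$ or the history. They depend on $n$ only where $n$ is fixed.

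### 2.1 SAMPLERS AND THE POLICY

For a history $x=x_{1:n}$ with $n\ge2$, write $m=\bar x$ and $H=H_n=\log m-n^{-1}\sum_i\log x_i$. Almost surely $H>0$. Let $\Pi$ be the posterior and $\Pi[\cdot]$ its expectation.

**Definition 2 (Local sampler).** A *sampler* assigns to each history a random sequence $(\mu_j,k_j)_{j\ge0}$ in which every term has law $\Pi$. It is *reversible* if the sequence is a function of a stationary reversible Markov chain. It is *local at $n$* if there is $\kappa<\infty$ such that, for all histories of size $n$ with $H\le1$ and all $j$,
$$\mathbb E\big[\min\{1,|\log(\mu_{j+1}/\mu_j)|^2\}\mid\mu_j,k_j\big]\le\kappa\,\sigma^2(1+k_j)^2\quad\text{on }\{\mu_j\ge m\}.\tag{5}$$
"Local" without qualification means local at $n=2$.

Moves in $k$ are unrestricted. The definition covers random-walk Metropolis with proposal variance $O(\sigma^2)$ in $\log\mu$. It also covers diagonally preconditioned Metropolis-adjusted Langevin steps of that variance, because the score $nk(m/\mu-1)$ has modulus at most $nk$ when $\mu\ge m$.

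Fix integers $L_t\ge1$ and put $S_T=\sum_{t\le T}L_t$. The policy first pulls each arm twice. *Epoch $(a,n)$* consists of the later rounds $t$ with $N_a(t-1)=n$. Each epoch has its own sampler sequence, and these sequences are independent given the rewards. The first round of an epoch reads index $0$, and each later round $t$ advances the index by $L_t$. The arm with the largest sampled mean is pulled, with ties broken in a fixed order. An i.i.d. sampler gives ordinary TS.

The starting round of an epoch, and hence the list of indices scheduled in it, does not depend on that epoch's own sequence. We use this fact repeatedly.

### 2.2 TWO LOCAL SAMPLERS

Let $\rho$ be the posterior density of $z=\log(\mu/m)$, and put $U=-\log\rho$. Both samplers start at $z_0\sim\rho$ and generate $(z_j)$. They then draw each $k_j$ independently from its conditional posterior given $z_j$.

*Random-walk Metropolis (RWM).* With probability $1/2$, stay. Otherwise propose a uniform increment on $[-\sigma,\sigma]$ and apply the Metropolis rule for $\rho$.

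*Zig-zag with pauses.* The zig-zag process moves at velocity $v\in\{\pm1\}$ and reverses at rate $(vU'(z))^+$. It preserves $\rho\otimes\mathrm{Unif}\{\pm1\}$ (Bierkens et al., 2019). Divide the steps into blocks of length $M=\lceil\sigma^{-1}\rceil$. For each block, independently, take $\ell=0$ (a pause) with probability $1/2$ and $\ell\sim\mathrm{Exp}(1)$ otherwise. Run the process from the current position with a fresh uniform velocity, advancing it by time $\ell/M$ at each step.

RWM is reversible and its steps are at most $\sigma$. For zig-zag, $z_j\sim\rho$ given $\ell$, so $\ell$ is independent of $(z_j,k_j)$. The conditional mean squared step is therefore at most $\mathbb E\ell^2/M^2\le\sigma^2$. Both samplers satisfy (5) at every $n$, with $\kappa=1$.

## 3 EXACT POSTERIOR AND CONCENTRATION

Set
$$\mathcal I(r)=r-1-\log r,\quad y(z)=\mathcal I(e^{-z}),\quad B(k)=k\log k-k-\log\Gamma(k),\quad h=B'.$$
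The digamma bounds $1/(2k)<h(k)<1/k$ and Stirling's formula show that
$$e^{B(k)}/k\ \text{ decreases from }1,\qquad e^{B(k)}/\sqrt k\ \text{ increases to }(2\pi)^{-1/2}.\tag{6}$$
The posterior of $(z,k)$ is proportional to $w(k)e^{nB(k)-nk(H+y(z))}$. Given $k$, the variable $e^{-z}$ is Gamma with mean one and shape $nk$, so $z$ has density $e^{B(nk)-nky(z)}$. With $F_n(k)=e^{nB(k)-B(nk)}$, put
$$G(v)=\int w(k)e^{nB(k)-nkv}dk,\qquad Z(v)=\int w(k)F_n(k)e^{-nkv}dk.\tag{7}$$
The shape posterior is $w(k)F_n(k)e^{-nkH}/Z(H)$, as in Theorem 2 of the ITM paper, and $\rho(z)=G(H+y(z))/Z(H)$. Thus $\rho$ is smooth, positive and unimodal with mode $0$. By (6), $\rho(0)=\Pi[e^{B(nk)}]\le\sigma^{-1}$.

Given $k$, Chernoff's bound shows that $\mu$ lies beyond $b$, as seen from $m$, with probability at most $e^{-nk\mathcal I(m/b)}$. Hence
$$\Pi(\mu\text{ lies beyond }b)\le Z(H+\mathcal I(m/b))/Z(H).\tag{8}$$
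Since $Z$ is log-convex, $Z(H+v)/Z(H)$ increases with $H$. Section A shows that
$$n^{-1}\log Z(v)\to\Phi(v):=\max_k\{B(k)-kv\},\qquad v>0.\tag{9}$$
The function $\Phi$ is continuous and strictly decreasing.

The proportions $X_i/\sum_jX_j$ are Dirichlet and independent of $m$. Consequently $H$ is independent of $m$, and its law $\mathbb P_k$ has likelihood $F_n(k)e^{-nkH}$ as a function of $k$. Section A gives the following bounds, uniformly in $n\ge2$, $k>0$ and $0<u\le1$:
$$\mathbb P_k(H\le u)\le Cn\sqrt{ku},\qquad\mathbb P_k(H>u)\le\frac1{ku},\qquad\mathbb E_ke^{-n\epsilon H}\le C_\epsilon\sqrt k.\tag{10}$$

**Lemma 3 (Concentration).** *Fix $\theta=(\mu,k)$, $b\ne\mu$ and $\epsilon>0$, and put $\mathcal K=\Phi(h(k))-\Phi(h(k)+\mathcal I(\mu/b))>0$. Outside an event of probability at most $Ce^{-cn}$, the posterior mass on the side of $b$ not containing $\mu$ is at most $Ce^{-n(\mathcal K-\epsilon)}$. If $b>\mu$, then $\mathcal K=K_{\inf}(\theta,b)$.*

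*Proof.* Fix a small $\delta>0$ and apply Chernoff's bound to $X$ and $\log X$. Outside an exponentially unlikely event, $m$ and $\mu$ lie on the same side of $b$, $H\le h(k)+\delta$, and $\mathcal I(m/b)\ge\mathcal I(\mu/b)-\delta$. The right side of (8) is then at most $Z(h(k)+\mathcal I(\mu/b))/Z(h(k)+\delta)$. Now use (9).

For the last claim, direct calculation gives
$$\mathrm{KL}(P_{\mu,k},P_{\mu',q})=\Phi(h(k))-B(q)+q\{h(k)+\mathcal I(\mu/\mu')\}.$$
Minimize over $q>0$ and $\mu'\ge b$. □

## 4 LOCKOUT UNDER LOCAL SAMPLING

In this section $n$ is fixed and $d=(n-1)/2$. The sampler is local at $n$. The value $\zeta=1/2$ is always allowed, and $\zeta=1$ is allowed if the sampler is reversible.

### 4.1 RECOVERY FROM A FROZEN POSTERIOR

**Lemma 4 (Slow recovery).** *Fix $b>0$. For all histories of size $n$ with $m\le b/4$ and $H\le1$, and all $S\ge1$,*
$$\mathbb P\Big(\max_{0\le j\le S}\mu_j<b\Bigm|x\Big)\ge c-CSH^{d+\zeta-\eta}.$$

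*Proof.* By (8), $\Pi(\mu\le b/2)\ge1-Z(1+\mathcal I(1/2))/Z(1)>0$. Let
$$f(\mu)=\min\{1,(\log_2(2\mu/b))^+\},\qquad\delta_j=f(\mu_{j+1})-f(\mu_j).$$
It suffices to show that $\max_{j\le S}|f(\mu_j)-f(\mu_0)|\ge1$ has probability at most $CSH^{d+\zeta-\eta}$.

A negative increment requires $\mu_j>b/2$. Given $k_j=k$, this has probability at most $e^{-nk\mathcal I(1/2)}$. Since $f$ is bounded and Lipschitz in $\log\mu$, (5) gives
$$\mathbb E(\delta_j^-)^p\le C\sigma^p\,\Pi[(1+k)^p;\mu>b/2]\le C\sigma^p/Z(H),\qquad p=1,2.$$
By (4) and (6), $w(k)F_n(k)\asymp k^{d-1-\eta}$ for $k\ge1$. Integrating over $[1/H,2/H]$ gives
$$Z(H)\ge cH^{-(d-\eta)},\qquad\sigma^{-2}Z(H)\ge cH^{-(d+1-\eta)}.$$
The geometric mean of these two bounds controls $\sigma^{-1}Z(H)$. Therefore
$$\mathbb E(\delta_j^-)^p\le CH^{d+p/2-\eta},\qquad p=1,2.\tag{11}$$

Equal marginals give $\mathbb E\delta_j=0$, so $\mathbb E|\delta_j|=2\mathbb E\delta_j^-$. Markov's inequality for $\sum_{j<S}|\delta_j|$ proves the case $\zeta=1/2$.

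For a reversible sampler, $\delta_j$ is symmetric, so $e:=\mathbb E\delta_j^2=2\mathbb E(\delta_j^-)^2$. We use the forward–backward decomposition of Lyons & Zheng (1988). Let $g_j$ be the conditional mean of $\delta_j$ given the state of the underlying chain at time $j$. Then
$$2\delta_j=(\delta_j-g_j)+(\delta_j+g_{j+1})+(g_j-g_{j+1}).$$
The first terms are martingale differences, and the second terms are martingale differences in reversed time. These terms and $g_j$ all have second moment at most $e$. Doob's inequality bounds the $L^2$ norms of the two maximal partial sums by $2\sqrt{Se}$ and $4\sqrt{Se}$. The telescoping terms contribute at most $2\sqrt{Se}$. Thus
$$\mathbb E\max_{j\le S}|f(\mu_j)-f(\mu_0)|^2\le16Se,$$
and (11) proves the case $\zeta=1$. □

### 4.2 CONSEQUENCES FOR THE BANDIT

**Theorem 5 (Local-sampler lockout).** *Let the sampler be local at $n$ and let $\eta\le\zeta$. On every instance, for every schedule $(L_t)$ and all $T\ge2K$,*
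$$\mathbb P\{N_{a^\star}(T)\le n\}\ge c\,S_T^{-d/(d+\zeta-\eta)}.\tag{12}$$

*Proof.* We first keep a competitor above a fixed level, adapting the idea of Lemma 13 of the ITM paper. Let $\Pi_{a,s}$ be the posterior of arm $a$ after $s$ rewards. By Lemma 3, $\sum_s\mathbb E\Pi_{a,s}(\mu\le b)$ is finite for $b<\mu_a$. By dominated convergence it tends to zero as $b\downarrow0$. Choose $b$ with
$$(n-1)\sum_{a\ne a^\star}\sum_{s\ge2}\mathbb E\Pi_{a,s}(\mu\le b)\le\tfrac12.$$
Let $E$ be the event that every suboptimal arm draws above $b$ in the first $n-1$ rounds of each of its epochs. Given the optimal arm's rewards and sequences, $E$ has probability at least $1/2$, by a union bound.

Consider a round in epoch $(a^\star,n)$. The optimal arm has been pulled $n-2$ times since initialization. The most recently pulled competitor is therefore within the first $n-1$ rounds of its epoch, and on $E$ its draw exceeds $b$. So $N_{a^\star}(T)\le n$ whenever $E$ holds and the sequence of epoch $(a^\star,n)$ stays below $b$ through index $S_T$.

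Take $u=c'S_T^{-1/(d+\zeta-\eta)}$ with $c'$ small. By Lemma 4, the sequence stays below $b$ with probability at least $c$ when $m\le b/4$ and $H\le u$. These two conditions are independent, and the first has fixed positive probability. Near the center of the $(n-1)$-dimensional simplex, the Dirichlet density is bounded below and $H$ is at most a constant times the squared distance to the center. Hence $\mathbb P(H\le u)\ge cu^d$, which proves (12). □

With $S_T=T$, the exponent in (12) is below one exactly when $\eta<\zeta$, whatever the value of $n$. The usual tuning rule forces locality at some $n$.

**Corollary 6 (Acceptance-rate tuning).** *Run Metropolis on $\log\mu$ or on $(\log\mu,\log k)$ with centered Gaussian increments whose covariance is any function of the history. Suppose that its stationary acceptance probability is at least $\alpha>0$ for all histories. Then it is local at every $n>1+2\eta$. In particular, if $\eta<1$ and $L_t=1$, then $R_T=\Omega(T^{(1-\eta)/(2-\eta)})$ on every instance.*

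*Proof.* Put $\beta=d-\eta>0$. The function $wF_n$ is integrable at zero and has order $k^{\beta-1}$ at infinity. Hence $Z(v)\asymp v^{-\beta}$ on $(0,2]$, and $\sigma^2\asymp H$ for $H\le1$.

Since $y(z)\ge z^2/3$ for $|z|\le1$, (8) gives $\Pi(|z|>r\sqrt H)\le Cr^{-2\beta}$ whenever $r\sqrt H\le1$. Fix $r$ so that this bound is at most $\alpha/4$. Let $s^2$ be the proposal variance of $z$. An accepted move either has an endpoint outside $[-r\sqrt H,r\sqrt H]$ or has length at most $2r\sqrt H$. By stationarity,
$$\alpha\le\alpha/2+2r\sqrt H/s,$$
so $s^2\le C\sigma^2$. If instead $r\sqrt H>1$, then $\sigma$ is bounded below and (5) is automatic. For the last claim, apply Theorem 5 with $n=3$ and $\zeta=1$. □

## 5 MATCHING UPPER BOUNDS

We now analyze RWM ($\zeta=1$) and zig-zag with pauses ($\zeta=1/2$). All constants in this section are uniform in $n$.

Fix $0<b<b'<\mu^\star$. For a history of the optimal arm, define
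$$\mathcal O=\{z:me^z\ge b\},\quad\omega=\Pi(\mu<b)^{1/2},\quad z_+=(\log(b'/m))^+,\quad\bar z=z_++n^{-1/2},$$
$$\Lambda=C_0\,\frac{n(1+H)^2(1+z_+)}{\rho(\bar z)},\qquad M=\lceil\sigma^{-2\zeta}\rceil.\tag{13}$$
Here $C_0\ge1$ is a large constant. Unimodality gives $\rho(\bar z)\le1/\bar z\le\sqrt n$, so $\Lambda\ge1$.

**Proof roadmap.** We show that draws $M$ steps apart reach $\mathcal O$ at rate at least $c/\Lambda$, wherever the competitors place them. We then sum the resulting waiting times over sample sizes.

### 5.1 RECOVERY AT PRESCRIBED TIMES

Norms and inner products are those of $L^2(\rho)$. For RWM, with kernel $Q$, put $\mathcal D(s)=M\langle s,(I-Q)s\rangle$ for $s\in L^2(\rho)$. For zig-zag, put $\mathcal D(s)=\int s'^2\rho/(1+|U'|)$ for bounded $s\in C^1$.

**Lemma 7 (Anchored Poincaré inequality).** *If $C_0$ is large enough, then for both samplers*
$$\|s\|^2\le\Lambda\{\|s1_{\mathcal O}\|^2+\mathcal D(s)\}.$$

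Section B derives this from Hardy's inequality.

**Lemma 8 (Recovery).** *For both samplers and any deterministic indices $j_1<\dots<j_r$ with gaps at least $M$,*
$$\mathbb P(z_{j_1},\dots,z_{j_r}\notin\mathcal O\mid x)\le e^{-(r-1)/(12\Lambda)}.$$

*Proof.* Suppose that $g$ and $s$ satisfy $\langle g-s,s\rangle=\mathcal D(s)$. Then $\langle g,g-s\rangle=\|g-s\|^2+\mathcal D(s)$. Lemma 7 and two uses of the triangle inequality give
$$\|g\|^2\le6\Lambda\{\|g1_{\mathcal O}\|^2+\langle g,g-s\rangle\}.\tag{14}$$

*RWM.* The function $s=\{I+M(I-Q)\}^{-1}g$ has the required property. By laziness, $I-Q$ has spectrum in $[0,1]$. On that interval, $M\xi/(1+M\xi)\le1-(1-\xi)^L$ for $L\ge M$. Therefore $\langle g,g-s\rangle\le\langle g,(I-Q^L)g\rangle$.

Apply (14) to functions $g$ vanishing on $\mathcal O$. It shows that the positive semidefinite operator $1_{\mathcal O^c}Q^L1_{\mathcal O^c}$ has norm at most $1-1/(6\Lambda)$. Multiplying over the $r-1$ gaps proves the claim.

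*Zig-zag.* Now let $Q$ be the position kernel of a block that is not a pause. For bounded continuous $g$, let $u_\pm(z)$ be the expectation of $g$ at an $\mathrm{Exp}(1)$ time, starting from $(z,\pm1)$. Conditioning on the first reversal shows that $u_\pm$ are bounded and $C^1$, with
$$u_\pm\mp u_\pm'-(\pm U')^+(u_\mp-u_\pm)=g.$$
Put $s=(u_++u_-)/2=Qg$ and $a=(u_+-u_-)/2$. Adding and subtracting the two equations gives
$$g-s=-(a\rho)'/\rho,\qquad s'=(1+|U'|)a.$$
Since $\rho$ vanishes at infinity, integration by parts yields $\langle g-s,s\rangle=\mathcal D(s)$. The same calculation with two functions gives
$$\langle g_1,Qg_2\rangle=\langle s_1,s_2\rangle+\int\frac{s_1's_2'\,\rho}{1+|U'|}.$$
So $Q$ is self-adjoint and positive semidefinite. By (14) and density, $\frac12(1_{\mathcal O^c}+Q)$ has norm at most $1-1/(12\Lambda)$.

The indices lie in $r$ distinct blocks. If they all miss $\mathcal O$, then none of these blocks is a pause spent in $\mathcal O$. The latter event has probability $\langle1,T_0T_1\cdots T_J1\rangle$. Here $T_i=\frac12(1_{\mathcal O^c}+Q)$ for the $r$ marked blocks, and $T_i$ is the contraction $\frac12(I+Q)$ for the others. The norm bound finishes the proof. □

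### 5.2 SHARP THRESHOLDS

**Lemma 9 (Summable recovery times).** *Put $Y=\Lambda\sigma^{-2\zeta}$, and let the history consist of $n$ rewards of the optimal arm. Then:*

1. *$\sum_n\mathbb E[\omega\Lambda]<\infty$.*
2. *If $\eta>\zeta$, then $\sum_n\mathbb E[\omega Y]<\infty$.*
3. *If $0<\eta'\le\eta$ and $\eta'<\zeta$, then $\sum_n\mathbb E[\omega;Y>v]\le Cv^{-1/(1+2\zeta-2\eta')}$ for $v\ge1$.*

Section C proves this by comparing the optimal arm with slightly smaller shapes.

**Theorem 10 (Sharp thresholds).** *Let Assumption 1 hold and let $L_t=\lceil t^\lambda\rceil$ with $\lambda\ge0$. Consider either the reversible local samplers, with $\zeta=1$ and representative RWM, or all local samplers, with $\zeta=1/2$ and representative zig-zag with pauses. Put $\lambda_\zeta=2(\zeta-\eta)$.*

1. *If $\lambda>\lambda_\zeta$, the representative is asymptotically optimal.*
2. *If $\lambda=\lambda_\zeta$, no sampler in the class is asymptotically optimal. Any uniformly efficient one has $\liminf R_T/\log T>C^\star$ on every instance.*
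3. *If $\lambda<\lambda_\zeta$, then on every instance all samplers in the class have $R_T=\Omega(T^{1-(1+\lambda)/(1+\lambda_\zeta)})$, and the representative has regret of exactly this order.*

*Proof.* **Lower bounds.** For $\lambda\le\lambda_\zeta$, Theorem 5 with $n=2$ gives
$$\mathbb P\{N_{a^\star}(t)=2\}\ge c\,t^{-(1+\lambda)/(1+\lambda_\zeta)},\qquad t\ge2K.$$
This proves the lower bound in part 3.

For part 2, let $V_T=\sum_a\Delta_aN_a(T)$ and let $\Delta$ be the smallest positive gap. Then $\mathbb P\{V_T\ge\Delta(t-2)\}\ge c/t$ for $2K\le t\le T$. Integrating this tail gives $\mathbb E(V_T-\sqrt T)^+\ge c'\log T$ for large $T$. Under uniform efficiency, (3) gives $\mathbb E\min(V_T,\sqrt T)\ge(C^\star-o(1))\log T$. These two expectations sum to $R_T$. Since asymptotic optimality implies uniform efficiency, part 2 follows.

**High pulls.** For the upper bounds, take $b$ above all suboptimal means. Call a suboptimal pull *high* if the selected draw is at least $b$, and *low* otherwise. Epoch $(a,n)$ contains at most one pull of $a$ and reads at most $T$ indices by round $T$. By Lemma 3, for small $\epsilon$ the expected number of high pulls of $a$ is at most
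$$\sum_n\mathbb E\min\{1,T\,\Pi_{a,n}(\mu\ge b)\}\le\frac{\log T}{K_{\inf}(\theta_a,b)-\epsilon}+O(1).\tag{15}$$

**Low pulls.** From the start of epoch $(a^\star,n)$, consider the continuation in which the optimal arm is barred. Let $t_1<t_2<\cdots$ be the rounds of this continuation in which all competitors draw below $b$. Given the rewards, these rounds are independent of the epoch's own sequence, so we may condition on them.

The true run agrees with the continuation until the epoch ends. It ends by round $t_i$ if the optimal arm's draw scheduled for $t_i$ lies in $\mathcal O$. The number of low pulls in the epoch is therefore at most the number $W$ of initial misses along $t_1,t_2,\dots$.

The indices read at $t_{l-1}$ and $t_l$ differ by at least $L_{t_l}\ge l^\lambda$. Among $l\in[i/2,i]$, keep every $\lceil M(i/2)^{-\lambda}\rceil$-th one. This leaves at least $c\min(i,i^{1+\lambda}/M)$ indices with gaps at least $M$, and Lemma 8 applies to them. We also have $\mathbb P(W\ge1\mid x)\le\omega^2$. The geometric mean of the two bounds gives
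$$\mathbb P(W\ge i\mid x)\le C\omega\{e^{-ci/\Lambda}+e^{-ci^{1+\lambda}/Y}\}.$$
Summing over $i\le T$ and over $n$ bounds the expected number of low pulls by
$$C\sum_n\mathbb E[\omega\Lambda]+C\sum_n\mathbb E\big[\omega\min(T,Y^{1/(1+\lambda)})\big].\tag{16}$$

If $\eta>\zeta$, then (16) is bounded by Lemma 9, since $Y\ge1$. Otherwise, for any $\eta'$ allowed in Lemma 9, it is at most
$$C+C\int_1^Tt^{-(1+\lambda)/(1+2\zeta-2\eta')}\,dt.$$
For $\lambda<\lambda_\zeta$, take $\eta'=\eta$. Together with (15), this proves part 3.

For $\lambda>\lambda_\zeta$, take $\eta'<\eta$ close enough to $\eta$ that the integral converges. Thus (16) is bounded throughout part 1. Letting $\epsilon\downarrow0$ and $b\uparrow\mu^\star$ in (15) gives $\limsup R_T/\log T\le C^\star$ on every instance. The policy is then uniformly efficient, and (3) gives equality. □

## 6 DISCUSSION

**Relation to the ITM guarantee.** The ITM paper uses independent draws in both its theorem and its experiments, and nothing here contradicts them. Theorem 10 shows that exact marginals cannot replace that independence. With one reversible local step per round, none of its three benchmark values $\eta\in\{.25,.5,1\}$ is asymptotically optimal.

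**Initialization.** The model grants an exact restart after each pull and counts only the steps between pulls. The upper bounds also hold from any initial law bounded by a constant multiple of the posterior. In that case each probability concerning one sequence grows by at most that constant.

**Samplers outside the class.** The lower bounds need (5). They do not cover Gibbs updates of $\mu$, position-dependent steps of size $(nk)^{-1/2}$, or deliberately oversized proposals. We have not analyzed chains carried across pulls without a restart, nor the exact regret order at $\lambda=\lambda_\zeta$.

## 7 CONCLUSION

The tempering that Gamma TS needs depends on how successive draws move, even when each draw has the correct law. Independent draws are optimal for every $\tau>1$. With one step per round, local samplers require $\tau>3/2$ and reversible local samplers require $\tau>2$. Both thresholds are sharp, and strictly below them optimality costs polynomially many steps per round.

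## A POSTERIOR AND SAMPLING DETAILS

**Proof of (9).** By (6), $1\le e^{B(nk)-B(k)}\le n$. So $Z(v)$ is within a factor $n$ of
$$\int e^{(n-2)\{B(k)-kv\}}\,\nu(dk),\qquad\nu(dk)=w(k)e^{B(k)-2kv}dk.$$
The measure $\nu$ is finite and has full support. Convergence of $L^p(\nu)$ norms to the supremum gives (9).

**Proof of (10).** We have $nH_n=\min_{\mu'}\sum_{i\le n}\mathcal I(X_i/\mu')$. Hence $nH_n\ge2H_2$, and $\mathbb E_kH_n\le\mathbb E\,\mathcal I(X/\mu)=h(k)<1/k$. Markov's inequality gives the middle bound.

Next, $e^{-2H_2}\sim\mathrm{Beta}(k,1/2)$, so $H_2$ has density
$$\frac{2\Gamma(k+1/2)}{\sqrt\pi\,\Gamma(k)}\,\frac{e^{-2ku}}{\sqrt{1-e^{-2u}}}\le C\sqrt k\,(1+u^{-1/2}),\qquad u>0.$$
Here we used $\Gamma(k+1/2)\le\sqrt k\,\Gamma(k)$. The other two bounds follow from this density bound and $nH_n\ge2H_2$.

**The left tail.** With $D=C(1+H)\ge1$, we claim that uniformly in $n$ and $H$,
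$$\int_{-\infty}^t\rho\le D\rho(t),\qquad\int_t^0\frac1\rho\le\frac D{\rho(t)},\qquad t\le0.\tag{17}$$
For $v\ge1$, (4) and (6) give $G(v)\le C\Gamma(n)(nv)^{-n}\le Cv^{-n}$. Restricting the integral to $k\le1/v$, where $e^{B(k)}\ge k/e$, gives $G(v)\ge c^nv^{-n}$.

For $z\le-2-H$, we have $1\le e^{-z}/2\le H+y(z)\le2e^{-z}$. Therefore
$$\rho(z-s_0)/\rho(z)\le C(4e^{-s_0}/c)^n\le1/2$$
for a large constant $s_0$. Sum the resulting geometric series to the left of $-2-H$, and use monotonicity of $\rho$ on $[-2-H,0]$. This proves (17) with $D=2+H+2s_0$.

## B PROOF OF THE POINCARÉ INEQUALITY

We use the weighted Hardy inequality (Muckenhoupt, 1972). For a positive weight $\gamma$ and a point $z'$,
$$\int_{-\infty}^{z'}\{s-s(z')\}^2\rho\le4\mathsf B\int_{-\infty}^{z'}s'^2\gamma,\qquad\mathsf B=\sup_{t<z'}\Big(\int_{-\infty}^t\rho\Big)\Big(\int_t^{z'}\frac1\gamma\Big).$$
The same statement holds on a lattice of spacing $u$ (Miclo, 1999). There $s'$ is replaced by $s(z+u)-s(z)$, and the two factors are $\sum_{z\le t}\rho(z)$ and $\sum_{t\le z<z'}1/\gamma(z)$.

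Put $V=[z_+,\bar z]$. Then $[z_+,\infty)\subset\mathcal O$, and $\rho\ge\rho(\bar z)$ on $[0,\bar z]$.

*Zig-zag.* Take $\gamma=\rho/(1+|U'|)$, so that $1/\gamma=1/\rho+|(1/\rho)'|$. Let $z'$ minimize $s^2$ on $V$. Then
$$s(z')^2\le\sqrt n\,\|s1_{\mathcal O}\|^2/\rho(\bar z).$$
By (17) and unimodality, $\int_t^01/\gamma\le2D/\rho(t)$ for $t\le0$, and $\int_0^{\bar z}1/\gamma\le(1+\bar z)/\rho(\bar z)$. Thus
$$\mathsf B\le2D^2+(1+\bar z)/\rho(\bar z).$$
Now use $s^2\le2s(z')^2+2\{s-s(z')\}^2$ to the left of $z'$. Since $\rho(\bar z)\le\sqrt n$, all resulting coefficients are at most $\Lambda$ when $C_0$ is large.

*RWM.* Put $\gamma_u(z)=\min\{\rho(z),\rho(z+u)\}$ and $\mathcal E_u(s)=\int\{s(z+u)-s(z)\}^2\gamma_u(z)\,dz$. Then
$$\langle s,(I-Q)s\rangle=\frac1{4\sigma}\int_0^\sigma\mathcal E_u(s)\,du.$$
Fix $u\in[\sigma/2,\sigma]$ and a lattice of spacing $u$. All sums below run over this lattice.

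Unimodality gives $\sum\rho\le\rho(0)+1/u\le2/u$. Since $u\le n^{-1/2}$, the interval $V$ contains at least $1/(2u\sqrt n)$ lattice points. If $z'$ minimizes $s^2$ among them, then
$$s(z')^2\sum\rho\le\frac{4\sqrt n}{\rho(\bar z)}\sum_{z\in\mathcal O}s^2\rho.$$
For a lattice point $t\le0$, comparison of monotone sums with the integrals in (17) gives
$$\sum_{z\le t}\rho\le\frac{2D\rho(t)}u,\qquad\sum_{t\le z\le0}\frac1\rho\le\frac{2D}{u\rho(t)}.$$
Also $\sum_{0<z\le\bar z}1/\rho\le(1+\bar z)/(u\rho(\bar z))$. Since $1/\gamma_u(z)\le1/\rho(z)+1/\rho(z+u)$, we obtain
$$\mathsf B\le u^{-2}\{8D^2+4(1+\bar z)/\rho(\bar z)\}.$$
Apply the lattice Hardy inequality and integrate over the offset of the lattice. For large $C_0$, this yields
$$\|s\|^2\le\frac\Lambda{32}\{\|s1_{\mathcal O}\|^2+u^{-2}\mathcal E_u(s)\}.$$
The average of $u^{-2}\mathcal E_u(s)$ over $u\in[\sigma/2,\sigma]$ is at most $32\,\mathcal D(s)$. This proves Lemma 7. □

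## C PROOF OF THE SUMMABILITY LEMMA

**Step 1: a change of shape.** We show that, for every function $\varphi(k)\ge0$ and every Borel set $J$,
$$\mathbb E\big[\omega\Lambda\,\Pi[\varphi];H\in J\big]\le Ce^{-cn}\int w(k)\varphi(k)\min\{\sqrt k,\mathbb P_k(H\in J)\}\,dk.\tag{18}$$
Put $C_1=4/k^\star$, $H_0=\max(1,4C_1)$ and $\delta=k^\star\mathcal I(b'/\mu^\star)$. By (8) and (9), there is $c_1>0$ such that
$$\omega\le Ce^{-c_1n}\quad\text{on }\{m\ge b',\ H\le H_0\}.\tag{19}$$
Fix $0<\epsilon<k^\star/4$ with $C_1\epsilon<\min(\delta,c_1)$.

On $[k^\star-2\epsilon,k^\star-\epsilon]$ we have $B(k)\ge B(k^\star)-C_1\epsilon$. Also $e^{nB(k^\star)}\ge cF_n(k^\star)$. Restricting the integral $G$ to this interval gives
$$G(v)\ge cF_n(k^\star)e^{-nC_1\epsilon-n(k^\star-\epsilon)v},\qquad v>0.$$
The posterior normalizer cancels in the ratio
$$\frac{\Pi[\varphi]}{\rho(\bar z)}=\frac{\int w(k)\varphi(k)F_n(k)e^{-nkH}dk}{G(H+y(\bar z))}.$$
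Using $y(\bar z)\le y(z_+)+n^{-1/2}$ and $(1+H)^2\le Ce^{n\epsilon H/4}$, we obtain
$$\omega\Lambda\,\Pi[\varphi]\le C\,\xi(m)\,e^{-n\epsilon H/4}\int w(k)\varphi(k)\frac{d\mathbb P_k}{d\mathbb P_{k^\star}}(H)\,dk,\tag{20}$$
where
$$\xi(m)=ne^{k^\star\sqrt n}(1+z_+)\,e^{n(k^\star-\epsilon)y(z_+)}\sup_{H>0}\big\{\omega\,e^{n\epsilon(C_1-H/2)}\big\}.$$

We claim that $\mathbb E\xi(m)\le Ce^{-cn}$. If $m\ge b'$, then $z_+=0$. The expression in braces is at most $Ce^{-n(c_1-C_1\epsilon)}$ for $H\le H_0$, by (19). It is at most $e^{-nC_1\epsilon}$ for $H>H_0$.

If $m<b'$, the supremum is at most $e^{nC_1\epsilon}$. The identity $\mathcal I(rs)=\mathcal I(r)+\mathcal I(s)+(1-r)(1-s)$ bounds the density of $\log m$:
$$e^{B(nk^\star)-nk^\star\mathcal I(m/\mu^\star)}\le\sqrt{nk^\star}\,e^{-n\delta-nk^\star y(z_+)}.$$
This region therefore contributes at most
$$Cn^{3/2}e^{k^\star\sqrt n}e^{-n(\delta-C_1\epsilon)}\int_0^\infty(1+z)e^{-\epsilon y(z)}dz\le Ce^{-cn}.$$
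The claim follows. Now take expectations in (20). The independence of $m$ and $H$ and the last bound in (10) give (18).

**Step 2: three choices of $\varphi$ and $J$.** From here on we use only (18), (19), (10) and the upper bound in (4). We may therefore replace $\eta$ by any smaller positive number.

Taking $\varphi=1$ and $J=(0,\infty)$ proves part 1. For $0<u\le1$, the choices $\varphi=1$, $J=(0,u]$ and $\varphi=1+k$, $J=(u,\infty)$ give, by (10),
$$\mathbb E[\omega\Lambda;H\le u]\le Ce^{-cn}u^{\min(\eta,1/2)}\qquad(\eta\ne1/2),\tag{21}$$
$$\mathbb E[\omega\Lambda\sigma^{-2};H>u]\le Ce^{-cn}u^{\min(\eta-1,0)}\qquad(\eta\ne1).\tag{22}$$
Polynomial factors in $n$ have been absorbed into the exponential.

**Step 3: moments and tails of $Y$.** We claim that, for $\eta\ne\zeta$,
$$\mathbb E[\omega Y;H>u]\le Ce^{-cn}u^{\min(\eta-\zeta,0)},\qquad0<u\le1.\tag{23}$$
For $\zeta=1$ this is (22). For $\zeta=1/2$ we may assume $\eta<1$. The region $H>1$ is covered by (22), since $\sigma\le1$. On the shell $2^{-i-1}<H\le2^{-i}$, Cauchy–Schwarz with (21) and (22) gives the bound
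$$Ce^{-cn}\,2^{-i\{\min(\eta,1/2)+\eta-1\}/2}.$$
Summing over the shells that meet $(u,1]$ proves (23).

Letting $u\downarrow0$ in (23) proves part 2. For part 3, replace $\eta$ by $\eta'$. The probability that $m<b'$ is exponentially small in $n$. Together with (19), (10) and the independence of $m$ and $H$, this gives $\mathbb E[\omega;H\le u]\le Ce^{-cn}\sqrt u$. Markov's inequality and (23) then yield
$$\mathbb E[\omega;Y>v]\le Ce^{-cn}\{u^{1/2}+v^{-1}u^{\eta'-\zeta}\}.$$
Take $u=v^{-2/(1+2\zeta-2\eta')}$ and sum over $n$. This proves Lemma 9. □
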